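# Honest local coverage when the residual family is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction threshold that is honest at a fixed test point must exceed the oracle by order $n^{-s/(2s+d)}$ when the score follows a regular one-parameter family indexed by an $s$-Hölder field. We ask whether this floor can be reached when the family is unknown. The conditional quantile is then an unknown bi-Lipschitz link applied to the field, and in general it is only Lipschitz. Let $d\ge2$ and $s>1$. Suppose the design density is bounded above and below near the test point, the score distribution crosses the target level at a linear rate, and the constants of the class are known. Then the minimax honest excess has the order of the floor exactly when $s\le2$. For smoother fields it stays at $n^{-2/(4+d)}$. If the link has Hölder smoothness $\gamma\ge1$, the boundary moves to $s=2\gamma$. No logarithm is lost, and the dependence on the confidence level and on the slope of the field is sharp. The optimal procedure pools scores along an estimated contour. In the plane, with $s\ge2\gamma$, no procedure confined to a shrinking neighbourhood of the test point has the optimal rate.

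## 1 Two unknowns, one guarantee

Let $R\ge0$ be the nonconformity score of a frozen model, and let $(X_i,R_i)_{i\le n}$ be an i.i.d. calibration sample with law $P$. Write $q(x)$ for the conditional $(1-\alpha)$-quantile of $R$ given $X=x$. We study the guarantee introduced in the note to which this paper responds, called the *source* below. It combines training-conditional validity (Vovk, 2012) with uniformity over a class (Li, 1989; Low, 1997).

**Definition 1 (Honest local coverage).** A threshold $T_n$ is *honest* at $x_0$ over a class $\mathcal P$ if
$$\inf_{P\in\mathcal P}P^n\{T_n\ge q(x_0)\}\ge1-\eta .$$
Its *excess* is $S_P(T_n)=\mathbb E_P(T_n-q(x_0))_+$.

The source takes $R\mid X=x\sim F_{\theta(x)}$, with $\{F_u\}$ a regular family and $\theta$ an $s$-Hölder field. It proves that the excess at a constant field is at least of order $n^{-s/(2s+d)}$. It attains that order for the known lognormal family with $s\le1$, and it points out that its assumptions do not supply a matching procedure in general.

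A user of conformal prediction knows neither $\theta$ nor $\{F_u\}$. The second unknown matters because
$$q=G\circ\theta,\qquad G(u)=F_u^{-1}(1-\alpha),$$
and regularity only makes the *link* $G$ bi-Lipschitz. However smooth $\theta$ is, $q$ need not be better than Lipschitz. One might therefore expect smoothness beyond $s=1$ to be useless.

In fact it is fully usable up to $s=2$ and, in the worst case, useless after that. More generally, allow links of smoothness $\gamma\ge1$, where $\gamma=1$ is the source's case. For $d\ge2$ and $s>1$, under the assumptions of Section 2, Theorems 4 and 5 give
$$\inf_{T_n\text{ honest}}\ \sup_{P\in\mathcal P}S_P(T_n)\asymp m^{-s_*/(2s_*+d)},\qquad s_*=\min(s,2\gamma),\qquad m=\max\Big\{1,\frac n{\log(1/\eta)}\Big\}.\tag{1}$$

## 2 Assumptions

Fix $d\ge2$, $s>1$, $\gamma\ge1$, $0<\alpha<1$, a compact interval $I$, and $\eta_0<1/2$. Throughout, $0<\eta\le\eta_0$. The $C^s$ norm bounds the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder seminorm of those of order $k$. Thus $C^1$ means Lipschitz. The *Taylor polynomial* of a $C^s$ function has degree $k$.

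**Assumption 1 (Design).** The covariate has a density $g$ on $[0,1]^d$, with $0<g_-\le g\le g_+$ on a ball $B_0=B(x_0,r_0)\subset(0,1)^d$.

**Assumption 2 (Unknown regular family).** $R\mid X=x\sim F_{\theta(x)}$, where the $F_u$, $u\in I$, are continuous and strictly increasing on $[0,\infty)$. The link $G$ is increasing, and for all $u,u'\in I$ and $|v|\le v_0$,
$$D_{\rm KL}(F_u\|F_{u'})\le K(u-u')^2,\qquad c_q|u-u'|\le|G(u)-G(u')|\le C_q|u-u'|,\tag{2}$$
$$\|G\|_{C^\gamma}\le L_G,\qquad f_-|v|\le|F_u(G(u)+v)-(1-\alpha)|\le f_+|v|.\tag{3}$$

All constants here are positive. Line (2) is the source's regularity condition. For $\gamma=1$, line (3) adds only that the quantile is bounded and that the distribution function crosses $1-\alpha$ at a linear rate.

**Assumption 3 (Field).** $\theta\in\mathcal H^s(L)$. That is, $\theta$ maps $[0,1]^d$ into $I$ and has $C^s$ seminorm at most $L$. By interpolation, its full $C^s$ norm is then bounded.

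Let $\mathcal P$ be the class of all laws satisfying Assumptions 1–3 with the given constants. The constants are known, while $g$, $\{F_u\}$ and $\theta$ are not. Below, $c$ and $C$ denote positive constants depending only on the fixed quantities of this section. The lower bounds also need some room in the class.

**Assumption 4 (Slack).** Some family $\{F^\circ_u\}$ satisfies Assumption 2 with strictly smaller $K,C_q,L_G$ and strictly larger $c_q$.

For suitable constants and every $\gamma$, any of the source's squared-Gaussian, lognormal and exponential families can serve as $F^\circ$.

## 3 The lower bound

Two lemmas are needed. The first is the source's testing step, in a standard form that tracks $\eta$.

**Lemma 2 (Testing floor).** There are $\kappa>0$ and $p_0>1/2$, depending only on $\eta_0$, with the following property. If $P_1^n\{T_n\ge q_1\}\ge1-\eta$ and $D_{\rm KL}(P_0\|P_1)\le\kappa/m$, then $P_0^n\{T_n\ge q_1\}\ge p_0$.

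*Proof.* Fix $p\in(\eta_0,1/2)$ and put $p_0=1-p$. Let ${\rm kl}$ be the divergence between Bernoulli laws. The ratio ${\rm kl}(p,\eta)/\log(1/\eta)$ is continuous and positive on $(0,\eta_0]$, and tends to $p$ at zero. So it is at least $2\kappa$ for some $\kappa>0$. If $P_0^n\{T_n<q_1\}>p$, data processing gives $nD_{\rm KL}(P_0\|P_1)\ge2\kappa\log(1/\eta)$. This is impossible, since $n/m\le\log(1/\eta)$. ∎

The second lemma supplies a new kind of alternative, which keeps the field and relabels the family.

**Lemma 3 (Relabelling).** Under Assumption 4 there is $a_0>0$ such that $\{F^\circ_{u+\zeta(u)}\}$ satisfies Assumption 2 whenever $\zeta$ vanishes at the endpoints of $I$ and $\|\zeta\|_{C^\gamma}\le a_0$.

*Proof.* The map $u\mapsto u+\zeta(u)$ is an increasing bijection of $I$ with slopes in $[1-a_0,1+a_0]$. The set of laws is unchanged, so the crossing condition persists. By the chain rule, the constants in (2) and the $C^\gamma$ norm of the link worsen by factors $1+O(a_0)$, which the slack absorbs. ∎

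For $\lambda\ge0$ define, with $\lambda^0=1$,
$$\rho_m(\lambda)=\max\Big\{m^{-s/(2s+d)},\ \min\big[m^{-2\gamma/(4\gamma+d)},\ (m\lambda^{d-2})^{-\gamma/(2\gamma+1)}\big]\Big\}.$$
This is nonincreasing in $\lambda$, and $\rho_m(0)$ is the rate in (1). Fix $u_0$ in the interior of $I$ and consider the baselines
$$\theta_\lambda(x)=u_0+\lambda(x-x_0)_1-\beta|x-x_0|^2,\qquad0\le\lambda\le\lambda_0 .$$
The field $\theta_\lambda$ has slope $\lambda$ at $x_0$. Choose $\beta>0$ small, and then $\lambda_0,t_0>0$ small. These fields then lie in $\mathcal H^s(L/2)$, their ranges and $[u_0-t_0,u_0+t_0]$ stay away from the endpoints of $I$, and $\{|\theta_\lambda-u_0|\le t_0\}\subset B_0$.

**Theorem 4 (A peak raises the floor).** Let Assumptions 1–4 hold and let $T_n$ be honest over $\mathcal P$. For every $n$, every admissible design and every $\lambda\in[0,\lambda_0]$, the law $P_0$ with family $F^\circ$ and field $\theta_\lambda$ satisfies
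$$P_0^n\{T_n-q(x_0)\ge c\rho_m(\lambda)\}\ge p_0>\tfrac12 .$$
In particular, $S_{P_0}(T_n)\ge cp_0\rho_m(\lambda)$.

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one near zero. Let $a>0$ be a small constant.

*Perturbing the field.* Add $ah^s\psi(|x-x_0|/(r_0h))$ to $\theta_\lambda$, with $h=m^{-1/(2s+d)}$. This is the source's alternative. It lies in $\mathcal P$, has divergence at most $Ca^2h^{2s+d}=Ca^2/m$, and raises $q(x_0)$ by at least $c_qah^s$.

*Perturbing the family.* Let $t^\gamma$ be the minimum in the definition of $\rho_m(\lambda)$, so $t\le1$. Apply Lemma 3 with
$$\zeta(u)=at^\gamma\psi\big((u-u_0)/(t_0t)\big).\tag{4}$$
This raises $q(x_0)$ by at least $c_qat^\gamma$. The conditional law changes only where $|\theta_\lambda-u_0|\le t_0t$. Completing the square, that set has the form
$$\big|\,|x-x_*|^2-(\lambda/2\beta)^2\big|\le t_0t/\beta .$$
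Its volume is at most $Ct(\lambda^2+t)^{(d-2)/2}$. Hence the divergence is at most
$$Ca^2t^{2\gamma}\max(t^{d/2},t\lambda^{d-2})\le Ca^2/m .$$

Take $Ca^2\le\kappa$ and apply Lemma 2 to the alternative with the larger shift. ∎

A relabelling is visible along the whole contour through $x_0$. Near a peak that contour is short, so the relabelling is hard to detect.

## 4 Attainability without the family

**Theorem 5 (Honest attainment).** Let Assumptions 1–3 hold. For every $n\ge1$ and $\eta\le\eta_0$ there is a threshold $T_n$, honest over $\mathcal P$, such that
$$S_P(T_n)\le C\rho_m\big(|\nabla\theta(x_0)|\big)\qquad\text{for every }P\in\mathcal P .$$
When $\theta$ is constant, the same threshold has $S_P(T_n)\le Cm^{-s/(2s+d)}$.

The slope is not an input to the procedure. The last sentence of the theorem shows that the source's bound cannot be improved in order at its own baseline.

The construction makes three fits. The first learns the shape of the contours in a tube around the contour through $x_0$. The second finds which fitted contour corresponds to $x_0$. The third pools the scores along that contour.

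**Conventions.** Translate so that $x_0=0$ and $\theta(0)=0$, shifting the link accordingly. For a large constant $C_0$, define two classes.

- $\Theta$ consists of the functions on $B_0$ that vanish at $0$ and have $C^s$ norm at most $C_0$.
- $\mathcal G$ consists of the maps $\tilde G:\mathbb R\to\mathbb R$ with $|\tilde G(0)|\le C_0$, slopes in $[1/C_0,C_0]$, and, if $\gamma>1$, $\|\tilde G'\|_{C^{\gamma-1}}\le C_0$.

Then $\theta\in\Theta$, and $G$ extends to a member of $\mathcal G$. For $\gamma=1$, extend linearly. Otherwise continue $G'$ by its Taylor polynomials and cut off smoothly to positive constants. Inverses and compositions of such maps obey bounds of the same kind, by the chain rule.

Write $\|f\|_W^2=|W|^{-1}\int_Wf^2$. We refer to the following consequence of equivalence of norms as (P). If $W$ contains a ball of radius $cr$ and lies in a ball of radius $Cr$, then a polynomial $p$ of bounded degree has derivatives of order $i\ge0$ at most $Cr^{-i}\|p\|_W$ on the larger ball. On a rectangular box we use (P) after rescaling each coordinate.

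**Lemma 6 (Two fitting tools).** Consider $n$ observations from $P\in\mathcal P$.

(a) For a cube $Q\subset B_0$, let $\hat q_Q$ be the empirical $(1-\alpha)$-quantile of the scores with $X_i\in Q$, or zero if there are none. For $0<v\le v_0$, it lies within $v$ of the interval $q(Q)$ with probability at least $1-2e^{-cn|Q|v^2}$.

(b) Let $W\subset B_0$, $\delta>0$ and $J,D\ge1$ satisfy $n|W|\delta^2\ge J/D$. Let $\mathcal F$ be a class of functions on $W$ bounded by $D$. Suppose that, in the norm $\|\cdot\|_W$ and for all $j\ge1$,
$$\text{every }D\delta\text{-separated subset of }\mathcal F\text{ of diameter at most }j\delta\text{ has at most }(Dj)^{DJ}\text{ members.}\tag{5}$$
Then there is an estimator $\hat f\in\mathcal F$ such that, whenever $\inf_{f\in\mathcal F}\|f-q\|_W\le D\delta$, we have $\|\hat f-q\|_W\le C_D\delta$ with probability at least $0.99$.

*Proof.* (a) The variable $1_Q(X)[1\{R\le\sup_Qq+v\}-(1-\alpha)]$ is bounded, with mean at least $c|Q|v$ and second moment at most $C|Q|$. By Bernstein's inequality its sum is positive except with probability $e^{-cn|Q|v^2}$. A positive sum gives $\hat q_Q\le\sup_Qq+v$. The other side is symmetric.

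(b) Constants in this part may depend on $D$. Take a maximal $D\delta$-separated subset of $\mathcal F$, which is finite by (5). Let $\hat f$ minimize over this net the pinball loss at level $1-\alpha$, summed over the $X_i\in W$. Some net point $f^*$ has $\|f^*-q\|_W\le3D\delta$.

The conditional excess loss of $f$ at $x$ is
$$\int_{q(x)}^{f(x)}\big[F_{\theta(x)}(y)-(1-\alpha)\big]\,dy\asymp(f(x)-q(x))^2,$$
by (3), monotonicity and boundedness. Suppose $j\delta\le\|f-q\|_W<(j+1)\delta$ with $j\ge j_0$, a large constant. The loss difference between $f$ and $f^*$ on one observation is bounded by $1_W|f-f^*|$. It has mean at least $c|W|j^2\delta^2$ and second moment at most $C|W|j^2\delta^2$. By Bernstein's inequality, $f$ does as well as $f^*$ with probability at most $e^{-cj^2J}$. Finally,
$$\sum_{j\ge j_0}(2D(j+1))^{DJ}e^{-cj^2J}\le0.01$$
for large $j_0$, uniformly in $J\ge1$. ∎

By volume comparison, (5) holds with $J=1$ for subsets of a linear space of bounded dimension. It also holds for their images under composition with a fixed member of $\mathcal G$.

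**Proposition 7 (A bound at fixed confidence).** There is $n_0$ such that, for $n\ge n_0$, a statistic $U$ of $5n$ observations satisfies
$$q(0)\le U\le q(0)+C\rho_n(\lambda),\qquad\lambda=|\nabla\theta(0)|,$$
with probability at least $0.9$ under every $P\in\mathcal P$. For constant $\theta$, one may replace $\rho_n(\lambda)$ by $n^{-s/(2s+d)}$.

*Proof.* Split the data into five blocks of size $n$. Each step is analysed conditionally on earlier blocks, on the event that the earlier steps succeeded. At most six events are discarded, each of probability at most $0.01$. Outside the remaining event a step may be undefined, in which case we return $L_G$.

*Step 0: nearly constant fields.* Put $h_0=n^{-1/(2s+d)}$. Cut the cube of side $h_0$ centred at $0$ into $N_0^d$ equal subcubes, with $N_0$ a large constant. On the first block, Lemma 6(a) puts every $\hat q_Q$ within $v=Ch_0^s$ of $q(Q)$.

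Suppose these estimates differ pairwise by at most $2v$, as they do if $\theta$ is constant. Let $y$ be one of them and let $u_*=G^{-1}(y)$. Let $p$ be the Taylor polynomial of $\theta$ at $0$. Each subcube contains a point where $|p-u_*|\le Cv$. By (P), on the whole cube,
$$\sup|p-u_*|\le Cv+C'N_0^{-1}\sup|p-u_*|,$$
where $C'$ depends only on $s$ and $d$. Take $N_0\ge2C'$. Then $|q(0)-y|\le Cv$, and we return $U=y+Cv$. If the estimates differ by more than $2v$, we continue.

*Step 1: the slope and the scales.* Put $\bar s=\min(s,2)$, $b=n^{-1/(2\bar s+d)}$ and $\lambda_n=b^{\bar s-1}$. Gradients of members of $\Theta$ are uniformly $(\bar s-1)$-Hölder. Let $Q_i^\pm$ be the cubes of side $b/d$ centred at $\pm b$ on the $i$th axis. From the first block compute
$$\Lambda=\lambda_n+b^{-1}\max_i|\hat q_{Q_i^+}-\hat q_{Q_i^-}|,$$
rounded up to a power of two. The rounding makes all later selections countable, hence measurable.

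On these cubes $|\theta|\le C(\lambda b+b^{\bar s})$. For some $i$ we have $|\partial_i\theta(0)|\ge\lambda/\sqrt d$, and then $\theta(Q_i^+)$ and $\theta(Q_i^-)$ are at least $\lambda b/\sqrt d-Cb^{\bar s}$ apart. Lemma 6(a) with $v=Cb^{\bar s}$, together with $\Lambda\ge\lambda_n$, gives
$$\Lambda\asymp\lambda+\lambda_n.\tag{6}$$
In particular $\Lambda\le C$. Set
$$\delta=\rho_n(\Lambda),\qquad h=(n\delta^2)^{-1/d},\qquad t=\delta^{1/\gamma},\qquad M=\Lambda h/t .$$
Since $\delta\le C\rho_n(\lambda)$, it suffices to estimate $q(0)$ within $C\delta$ and then add $C\delta$. The definition of $\rho_n$ gives
$$h^s\le\delta\le t,\qquad b\le h\le h_0,\qquad\text{and either }h^2\le t\text{ or }h^d\le t\Lambda^{d-2}.\tag{7}$$
Let $Q_0$ be the cube of side $h$ centred at $0$. Let $A\ge1$ be a large constant, chosen last.

*Step 2: the case $M\le A$.* Substituting $\Lambda\le At/h$ in (7) gives $h^2\le At$ in either alternative. Hence $|\theta|\le C(\lambda h+h^{\bar s})\le C_At$ on $Q_0$. Composing the Taylor polynomials of $G$ and $\theta$ therefore approximates $q$ on $Q_0$ within $C_A(t^\gamma+h^s)\le C_A\delta$.

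Apply Lemma 6(b) to the second block, with $J=1$ and a class of bounded polynomials of bounded degree. By (P), $|\hat f(0)-q(0)|\le C_A\delta$. This finishes the case.

From now on $M>A$, and the constants $c,C$ do not depend on $A$.

*Step 3: locating a tube.* We first check that
$$\big(hM^{1/(d-1)}\big)^{\bar s-1}\le\Lambda.\tag{8}$$
If $s\le2$, the left side is at most $h^{s-1}M=\Lambda h^s/t\le\Lambda$. If $s>2$ and $h^2\le t$, it is at most $hM=\Lambda h^2/t\le\Lambda$. In the remaining case its $(d-1)$th power is $\Lambda h^d/t\le\Lambda^{d-1}$.

Since $h\ge b$, (8) makes $\Lambda/\lambda_n$ large when $A$ is large. So (6) gives $\Lambda/C_1\le\lambda\le C_1\Lambda$ for a constant $C_1$. Call $\tilde\theta\in\Theta$ *steep* if $|\nabla\tilde\theta(0)|$ lies in this range. Put
$$\ell=c_*hM^{1/(d-1)}.$$
By (8), for a small constant $c_*$ we have $B(0,6\ell)\subset B_0$, and on that ball every steep field satisfies $|\nabla\tilde\theta-\nabla\tilde\theta(0)|\le|\nabla\tilde\theta(0)|/10$. Its *chart* is
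$$x\mapsto\big(\tilde\theta(x)/|\nabla\tilde\theta(0)|,\ x^\perp\big),$$
where $x^\perp$ is the component of $x$ orthogonal to $\nabla\tilde\theta(0)$. The derivative of the chart is within $1/10$ of a fixed isometry. So the chart changes distances by factors in $[0.9,1.1]$ and has Jacobian of order one. The image of $B(0,r)$ contains $B(0,0.9r)$ for $r\le6\ell$.

Take the chart of the true field and put $\tau=\sqrt d\,\lambda h\asymp Mt$. Let $Z_j$ be the cubes, in a grid of side $h$ in $\mathbb R^{d-1}$, that meet $\{|z|\le\ell\}$. Define the boxes and the tube
$$\Omega_j=\{x\in B(0,6\ell):|\theta(x)|\le\tau,\ x^\perp\in Z_j\},\qquad\Omega=\bigcup_j\Omega_j .$$
There are $\asymp M$ boxes, with disjoint interiors. Each has diameter at most $Ch$ and contains a ball of radius $ch$. For large $A$,
$$B(0,\ell)\cap\{|\theta|\le\tau\}\subset\Omega\subset B(0,2\ell),\qquad|\theta|\le0.55\,\tau\ \text{ on }Q_0.$$

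The tube is unobserved, so we enclose it. In the grid generated by $Q_0$, at most $CM^2$ cubes meet $B(0,2\ell)$. Apply Lemma 6(a) to all of them on the second block, with $v=\Lambda h\ge M\delta$. The total failure probability is at most $CM^2e^{-cM^2}\le0.01$.

Let $W$ be the union of those cubes with $|\hat q_Q-\hat q_{Q_0}|\le C_2\Lambda h$. The oscillation of $\theta$ on each cube is at most $C\Lambda h$, and $G$ is bi-Lipschitz. So for suitable constants $C_2$ and $C_3$,
$$\Omega\subset W\subset B(0,3\ell)\cap\{|\theta|\le\sigma\},\qquad\sigma=C_3\Lambda h .$$
The chart now shows that $|W|\asymp Mh^d$, whence $n|W|\delta^2\asymp M$. It also shows that, for $h\le r\le3\ell$, the set $W$ is covered by $C(\ell/r)^{d-1}$ balls of radius $r$ centred in $W$.

*Step 4: fitting on the tube.* Let $\mathcal F$ consist of the functions $\tilde G\circ\tilde\theta$ on $W$, where $\tilde G\in\mathcal G$, $\tilde\theta$ is steep, and $|\tilde\theta|\le\sigma$ on $W$. It contains $q$. We verify (5) with $J=M$.

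Write $\tilde G=\pi+E$, with $\pi$ its Taylor polynomial at $0$. On each cube of $W$, the function $\pi\circ\tilde\theta$ is within $Ch^s\le C\delta$ of a polynomial of bounded degree. These piecewise polynomials form a linear space $V$ of dimension at most $CM$.

On $[-\sigma,\sigma]$ the remainder $E$ is $C\sigma^{\gamma-1}$-Lipschitz, and $\sigma^{-\gamma}E(\sigma\,\cdot)$ lies in a fixed ball of $C^\gamma[-1,1]$. Such a ball has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/\gamma}$ (Kolmogorov and Tikhomirov, 1959). So the remainders have a uniform $\delta$-net of log-cardinality at most $C\sigma/t\le CM$.

We next cover the fields $\tilde\theta$ on $W$ to accuracy $C\varepsilon$, where $\varepsilon=\delta\sigma^{1-\gamma}\ge ch^s$. Their Taylor polynomials at $0$ are bounded by $C\Lambda\ell$ on $B(0,3\ell)$, and $\Lambda\ell/\varepsilon\le CM^{1+\gamma}$. Covering these polynomials costs $C\log M$ in log-cardinality.

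Subtract that polynomial and code what remains along a tree. For radii $r_i=3\ell\,2^{-i}\ge h$, take the covers of $W$ from Step 3, with the single ball $B(0,3\ell)$ at the root. Assign each ball a parent in the previous cover that contains its centre. The Taylor polynomials at the two centres differ by at most $Cr_i^s$ on the child. By (P), once the parent's polynomial is specified within $r_{i-1}^s$, a bounded number of choices specifies the child's within $r_i^s$. The root polynomial is zero, and the tree has at most $C(\ell/h)^{d-1}\le CM$ nodes. This gives a $Ch^s$-net of log-cardinality at most $CM$.

Choosing the nets inside their classes, we obtain a uniform $C\delta$-net $\mathcal R$ for the functions $E\circ\tilde\theta$, with $\log|\mathcal R|\le CM$. Thus $\mathcal F$ lies within $C\delta$ of $\mathcal R+V$. Volume comparison in each translate of $V$ proves (5).

Lemma 6(b) on the third block now yields $\hat G\in\mathcal G$ and a steep $\hat\theta$ with $\|\hat G\circ\hat\theta-q\|_W\le C\delta$. Put
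$$H=\hat G^{-1}\circ G,\qquad e_j=\delta+\|\hat\theta-H\circ\theta\|_{\Omega_j}.$$
Since $\hat G^{-1}$ is Lipschitz and $\tau\ge cM\delta$,
$$\sum_je_j^2\le CM\delta^2,\qquad\min_je_j\le C\delta,\qquad\max_je_j\le C\tau/\sqrt M.\tag{9}$$

*Step 5: from mean square to every contour.* The bounds (9) are averages across the tube, while we need control on one thin slab. We claim that a single polynomial $\phi$ of bounded degree satisfies
$$\sup_{\Omega_j}|\hat\theta-\phi\circ\theta|\le Ce_j\ \text{ for all }j,\qquad\|H-\phi\|_{[-\tau,\tau]}\le C\delta,\tag{10}$$
and that on $[-\tau,\tau]$ it has $\phi'\ge c$ and bounded $C^\gamma$ norm.

First we approximate the inverse chart by a polynomial. Rotate so that $x=(x_1,z)$ with $z=x^\perp$. For $(u,z)\in[-\tau,\tau]\times Z_j$, let $\xi(u,z)$ solve $\theta(\xi,z)=u$. Fix $x^j\in\Omega_j$, let $p_j$ be the Taylor polynomial of $\theta$ there, and iterate
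$$\xi_0=x^j_1,\qquad\xi_{i+1}=\xi_i+\frac{u-p_j(\xi_i,z)}{\partial_1\theta(x^j)}.$$
Each $\xi_i$ is a polynomial in $(u,z)$. While $|\xi_i-\xi|\le Ch$, the mean value theorem gives
$$|\xi_{i+1}-\xi|\le C\frac{h^{\bar s-1}}\Lambda|\xi_i-\xi|+C\frac{h^s}\Lambda .$$
By (8), $h^{\bar s-1}/\Lambda\le M^{-(\bar s-1)/(d-1)}$. Also $h^s/\Lambda\le ht^{\gamma-1}/M\le ChM^{-\gamma}$, because $t\le C/M$. After $\lceil\gamma(d-1)/(\bar s-1)\rceil$ iterations we have a polynomial $\bar\xi$ of bounded degree with $|\bar\xi-\xi|\le ChM^{-\gamma}$.

Let $\pi_H$ be the Taylor polynomial of $H$ at $0$, so that $|H-\pi_H|\le C\tau^\gamma\le CM^\gamma\delta$ on $[-\tau,\tau]$. The function $\hat\theta-\pi_H\circ\theta$ has bounded $C^s$ norm. On $\Omega_j$ it is therefore within $C\delta$ of a polynomial $P_j$ of bounded degree, and $\|P_j\|_{\Omega_j}\le C(e_j+M^\gamma\delta)$. By (P), replacing $\xi$ by $\bar\xi$ in $P_j(\xi,z)$ changes it by at most
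$$C(e_j+M^\gamma\delta)M^{-\gamma}\le Ce_j .$$
So, in the coordinates $(u,z)$, the field $\hat\theta$ is uniformly within $Ce_j$ of the polynomial $\Pi_j=\pi_H(u)+P_j(\bar\xi,z)$. Its degree is at most a constant $N\ge\deg\pi_H$.

Let $\phi$ be the $L^2[-\tau,\tau]$ projection of $H$ onto polynomials of degree at most $N$. It does not depend on $j$. For each $z$, the polynomial $\Pi_j(\cdot,z)-\phi$ is orthogonal to $H-\phi$. Hence, in mean square over $[-\tau,\tau]\times Z_j$,
$$\|\Pi_j-\phi\|^2+\|H-\phi\|^2=\|\Pi_j-H\|^2\le Ce_j^2 .$$
Applying (P) to $\Pi_j-\phi$ gives the first part of (10). Choosing the smallest $e_j$ gives the second.

The polynomial $\phi-\pi_H$ is the projection of $H-\pi_H$, so its $i$th derivative is at most $C\tau^{\gamma-i}$. This bounds the $C^\gamma$ norm of $\phi$ and gives $|\phi''|\le C/\tau$. The slopes of $H$ are at least $c_H=C_0^{-2}$. If $\phi'<c_H/2$ somewhere, then $H-\phi$ has slopes at least $c_H/4$ on an interval of length $c\tau$. That forces $\|H-\phi\|_{[-\tau,\tau]}\ge c\tau\ge cM\delta$, contradicting (10) for large $A$. The claim follows.

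*Step 6: finding the level.* The value $\phi(0)$ is the fitted label of the true contour through $0$. We cannot read it off from $\hat\theta(0)$, since the box containing $0$ may have a large $e_j$. We estimate it from fresh data.

With $p$ the Taylor polynomial of $\theta$ at $0$, put $P^*=\phi\circ p$. On $Q_0$ we have $|p-\theta|\le C\delta$, so $|p|\le\tau$ for large $A$. The chart and (10) give
$$\|\hat G\circ P^*-q\|_{Q_0}\le C\delta+C\|(\phi-H)\circ\theta\|_{Q_0}\le C\delta .$$
Apply Lemma 6(b) on $Q_0$ to the fourth block, with $J=1$. The class is $\{\hat G\circ\tilde P\}$, where $\tilde P$ ranges over polynomials of degree at most $N\lceil s\rceil$ bounded by a large constant on $Q_0$. The fitted polynomial satisfies $\|\hat P-P^*\|_{Q_0}\le C\delta$. By (P), its value $\hat u=\hat P(0)$ satisfies
$$|\hat u-\phi(0)|\le C\delta.\tag{11}$$

*Step 7: pooling along the contour.* With $x^\perp$ now taken from the chart of $\hat\theta$, define the observable slab
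$$\Sigma=\{x\in B(0,\ell):|\hat\theta(x)-\hat u|\le t,\ |x^\perp|\le\ell/2\}.$$
Since $\hat\theta(0)=0$, (9)–(11) give $|\hat u|+t\le C\tau/\sqrt M$. For large $A$, the slab is thus a full cylinder in that chart. It is connected, and $|\Sigma|\asymp t\ell^{d-1}/\Lambda\asymp h^d$. Under the uniform law on $\Sigma$, the variable $\hat\theta$ has density of order $1/t$ on $[\hat u-t,\hat u+t]$.

We show that $\Sigma\subset\Omega$. The centre of the cylinder is within $Ch/\sqrt M$ of $0$, so $|\theta|<\tau$ there. A point of $B(0,\ell)$ with $\theta=\pm\tau$ belongs to $\Omega$, and at such a point
$$|\hat\theta-\hat u|\ge|\phi(\pm\tau)-\phi(0)|-C\tau/\sqrt M\ge c\tau>t .$$
So $\Sigma$ contains no such point, and connectedness proves the inclusion.

Each box has diameter at most $Ch$, so the chart of $\hat\theta$ gives $|\Sigma\cap\Omega_j|\le Cth^{d-1}/\Lambda=Ch^d/M$. Therefore
$$\|\hat\theta-\phi\circ\theta\|_\Sigma^2\le CM^{-1}\sum_je_j^2\le C\delta^2.\tag{12}$$

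On $\Omega$ we have $q=\Gamma\circ\phi\circ\theta$, where $\Gamma=G\circ\phi^{-1}$. The map $\Gamma$ has bounded $C^\gamma$ norm on $\phi([-\tau,\tau])$, an interval containing $[\hat u-t,\hat u+t]$. Let $\Gamma^*$ be its Taylor polynomial at $\hat u$. By (11), (12) and $t^\gamma=\delta$,
$$\|q-\Gamma^*\circ\hat\theta\|_\Sigma\le C\delta,\qquad|\Gamma^*(\hat u)-q(0)|\le C\delta .$$

Apply Lemma 6(b) on $\Sigma$ to the fifth block, with $J=1$ and the class of bounded polynomials in $\hat\theta$ of degree less than $\gamma$. The density bound on $\hat\theta$ shows that the fitted polynomial has $\|\hat\Gamma-\Gamma^*\|_{[\hat u-t,\hat u+t]}\le C\delta$. By (P), $|\hat\Gamma(\hat u)-q(0)|\le C\delta$. Return $U=\hat\Gamma(\hat u)+C\delta$. ∎

*Proof of Theorem 5.* Choose an integer $k_0\asymp\log(1/\eta)$ with $\sum_{k\ge k_0}e^{-k/4}\le\eta$, and put $k_1=\lfloor n/(5n_0)\rfloor$. If $k_0>k_1$, then $m\le C$ and $T_n=L_G$ suffices.

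Otherwise, for each $k\in[k_0,k_1]$, form $k$ disjoint groups of size $5\lfloor n/(5k)\rfloor$. Let $U_k$ be a median of the statistics of Proposition 7 on these groups. Every exponent in $\rho$ is at most $1/2$. So, by Hoeffding's inequality,
$$q(0)\le U_k\le q(0)+C\sqrt{k/k_0}\,\rho_m(\lambda)$$
except with probability $e^{-k/4}$. Let $T_n$ be $\min_kU_k$, clipped to $[0,L_G]$.

*Honesty.* A union bound gives $P^n\{T_n<q(0)\}\le\eta$.

*Sharpness.* Summing the upper tails,
$$S_P(T_n)\le C\rho_m(\lambda)\Big(1+\sum_{k\ge k_0}\sqrt{k+1}\,e^{-k/4}\Big)+L_Ge^{-k_1/4}\le C\rho_m(\lambda),$$
since $e^{-k_1/4}\le Cm^{-1/2}$. For constant $\theta$, the same argument applies with $m^{-s/(2s+d)}$ in place of $\rho_m(\lambda)$. ∎

The proof uses only the form $q=G\circ\theta$, the bounds on $G$, $\theta$ and $g$, and the crossing condition. Other features of the score law may vary arbitrarily with $x$.

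Three limits should be noted. Honesty holds at every $n$, but it averages over the design as well as the scores. The procedure needs the constants of the class, including $s$ and $\gamma$. Step 4 searches an exponentially large net, and we make no claim of computational efficiency.

## 5 The bandwidth reading

With an unknown link there are three scales. The field is fitted on cubes of side $h$. The link is fitted on intervals of length $t$. The slab must reach a distance $\ell$ to collect as many points as one cube holds. The next two results show that ordinary localization cannot replace this geometry. We take $\lambda_0$ small enough that the affine fields $u_0+\lambda_0\,\nu\cdot(x-x_0)$, $|\nu|=1$, stay away from the endpoints of $I$.

**Proposition 8 (Distant points are needed).** Let Assumptions 1–4 hold. Suppose $T_n$ is honest over $\mathcal P$ and uses no score with $|X_i-x_0|>r$, for a deterministic $r\le r_0$. Then at an affine field with family $F^\circ$,
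$$S_P(T_n)\ge c\min\{1,(mr^{d-1})^{-\gamma/(2\gamma+1)}\}.$$

*Proof.* Take a field of slope $\lambda_0$ as above and the relabelling (4), with $t^\gamma$ equal to the displayed minimum. Inside $B(x_0,r)$, the law changes on a set of volume at most $Ctr^{d-1}$. For the data actually used, the divergence is at most $Ca^2t^{2\gamma+1}r^{d-1}\le Ca^2/m$. Apply Lemma 2. ∎

Attaining (1) therefore requires
$$r\gtrsim m^{-(d-s_*/\gamma)/((d-1)(2s_*+d))}.$$
When $s>\gamma$, this is polynomially larger than the usual bandwidth $m^{-1/(2s_*+d)}$. For $\gamma<s\le2\gamma$, it is the order of $\ell$ in Step 3 at a slope of order one. When $d=2$ and $s\ge2\gamma$, the radius cannot shrink at all.

**Proposition 9 (Covariate weights are not enough).** Let Assumptions 1–4 hold, with $F^\circ_u$ the law of $e^{u+Z}$, $Z\sim N(0,1)$. Suppose
$$\log T_n=w_0+\sum_iw_i\log R_i,$$
with all coefficients depending only on the covariates. Suppose $T_n$ is honest over $\mathcal P$ conditionally on the design. Then at the constant field $u_0$ with family $F^\circ$, its excess is at least $cm^{-\gamma/(2\gamma+d)}$.

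*Proof.* When $\log R=\mu(X)+Z$, design-conditional honesty is the inequality
$$w_0+\sum_iw_i\mu(X_i)\ge\mu(x_0)+z_{1-\alpha}+z_{1-\eta}\Big(\sum_iw_i^2\Big)^{1/2},$$
where $z_p$ is the standard normal quantile. This is preserved by averaging over $\mu$.

Let $Y\sim N(0,I_d)$ and $\Psi(u)=\mathbb E\cos(|Y|u)$. All derivatives of $\Psi$ are bounded. Put $t=m^{-1/(2\gamma+d)}$. Apply Lemma 3 to $at^\gamma\Psi((u-u_0)/t)$, multiplied by a fixed smooth cutoff equal to one on the ranges of the affine fields. This gives admissible mean functions
$$\mu_\nu(x)=u_0+\lambda_0\,\nu\cdot(x-x_0)+at^\gamma\Psi\big(\lambda_0\,\nu\cdot(x-x_0)/t\big).$$
Their average over uniform $\nu$ is $u_0+at^\gamma\exp(-\lambda_0^2|x-x_0|^2/(2t^2))$, so $T_n$ is honest at this bump too. The divergence between the constant field and the bump is at most $Ca^2t^{2\gamma}(t^d+e^{-c/t^2})\le Ca^2/m$. Apply Lemma 2. ∎

The source's nearest-neighbour band has this form. Once the family is unknown, no choice of its weights can use smoothness of the field beyond $\gamma$.

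## 6 Unknown link: what invertibility buys

The closest earlier result is that of Juditsky, Lepski and Tsybakov (2009). They estimate a composition $G\circ\theta$ in Gaussian white noise under sup-norm loss, with no monotonicity or lower slope bound on $G$. For $\gamma=1$ and $1<s\le2$, their minimax rate is $n^{-s/(3s+d-1)}$ up to logarithms. The idea that a composition can be estimated faster than its overall smoothness suggests, using windows aligned with the inner function, appears there.

The exponent $s/(2s+d)$ in (1) is strictly better on that range. The gain comes from the lower slope bound in (2). It lets us invert the fitted link in (9), so every contour in the tube carries information about the shape of the one we need. Steps 5–7 turn that information into a bound at a point. To our knowledge, this upper bound and the resulting boundary $s=2\gamma$ are new.

Baraud and Birgé (2014) treat general compositions under integrated loss, which does not control a fixed point. Lepski and Serdyukova (2014) obtain pointwise rates when the inner function is linear. For localized conformal prediction (Guan, 2023; Hore and Barber, 2025), the finite-sample bounds of Conrad et al. (2026) use Hölder smoothness of order at most one of the conditional law. For a Lipschitz law they give $n^{-1/(2+d)}$.

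The supporting tools are classical. Lemma 2 is Le Cam's two-point method, used for honest inference as in Low (1997). Lemma 6(b) is a local entropy argument in the manner of Birgé (1983). Combining medians across confidence levels follows Devroye, Lerasle, Lugosi and Oliveira (2016). Proposition 9 rests on the familiar fact that linear methods cannot distinguish a class from its convex hull (see Cai and Low, 2004).

## 7 What it says for conformal prediction

Under the assumptions of Section 2, the cost of not knowing the residual family depends on the shape of the field at the test point. For fixed $\eta$ and a bi-Lipschitz link, $\gamma=1$, one honest threshold attains all three rates below. None can be improved in order uniformly over the fields in its row.

| Field | Honest excess | Equals the source's floor when |
|---|---|---|
| Constant | $n^{-s/(2s+d)}$ | always |
| Fixed slope in $(0,\lambda_0]$ at $x_0$ | $\max\{n^{-s/(2s+d)},\,n^{-1/3}\}$ | $s\le d$ |
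| Zero slope at $x_0$, peaks included | $\max\{n^{-s/(2s+d)},\,n^{-2/(4+d)}\}$ | $s\le2$ |

Raising the confidence replaces $n$ by $n/\log(1/\eta)$. The excess is of constant order once $\eta\le e^{-n}$, which connects these rates to the constant inflation that the source finds at $\eta=0$.

The plane with $s=2$ shows what is at stake. Log-score averages with covariate weights, as in Proposition 9, cannot beat $n^{-1/4}$. Pooling along an estimated contour attains $n^{-1/3}$, the floor for a known family. To reach that rate, a guarantee at a single point has to use scores observed a fixed distance away.

## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 285–314.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

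Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110, 33–50.

Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights. *J. R. Stat. Soc. B* 87. arXiv:2310.07850.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37, 1360–1404.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* 42, 1–28.

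Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning*, PMLR 25, 475–490.
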